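\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\mc{\mathcal}
\def\mbf{\mathbf}
\def\one{\mathbf{1}}
\def\argmin{\mathop{\mathrm{argmin}}}

\title{Cycling Opinion Dynamics from a Single Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study scalar Hegselmann-Krause (HK) dynamics in which all agents have the same confidence bound and minimize the same cost, an increasing, strictly convex, continuously differentiable function of distance. The quadratic cost gives the HK model, which stops in finite time. We ask what else such a society can do. We show that it can reproduce a given self-map of a finite set, step for step and on boxes of initial opinions, if and only if the map has no cycle of length two. The cost and the number of agents depend on the map, but the derivative of the cost can be uniformly as close as desired to that of the quadratic, and the behavior survives small changes of the cost. In particular every period other than two occurs, although the agents are identical and never change order. Oscillation requires a cost with positive slope at distance zero and uneven curvature: opinions converge if that slope vanishes, or if the second derivative varies by a factor of at most three. When some agents may be stubborn, a single generic cost with zero slope at the origin reproduces every finite map without a two-cycle.
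\end{abstract}

\section{Introduction}

Many models of interacting agents rest on the expectation that compromise leads to rest. If influence is mutual, and everyone follows the same rule for moving toward their neighbors, then nothing in the system seems able to sustain motion. Lasting oscillations are usually traced to differences among the agents or to an outside input.

The Hegselmann-Krause (HK) model~\cite{HK02} supports this expectation. Each agent moves to the mean of the opinions within a fixed distance of its own, and all motion ends after finitely many steps. Chatterjee, Sarwate and Vishwanath~\cite{CSV} read this update as the minimization of a quadratic cost and proposed replacing the square by other functions. Their agents pay an \textit{inertial cost} $g$ for moving and a \textit{disharmonic cost} $h$ for differing from each neighbor. Lemma~2.8 of~\cite{CSV} asserts convergence for all strictly increasing costs. Some restriction is needed, since with $g(r)=r$ and $h(r)=2r$ two neighbors exchange opinions forever. In that example, however, each agent values its neighbor's opinion above its own, which an HK agent never does.

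In this paper we change only the shape of the cost. All agents have the same confidence bound, and $g=h$ is one strictly convex function shared by all of them. Two isolated neighbors then agree in one step, and the order of the opinions never changes. Which behaviors can such a society have?

We answer this question for behaviors with finitely many states. A map $F$ of a finite set can be reproduced by the society, for a suitable cost and number of agents, exactly when $F$ has no cycle of length two (Theorem~\ref{thm:main}). Each state is represented by a box of opinion vectors, and one update carries the box of $s$ into the box of $F(s)$. Open sets of suitable costs exist arbitrarily close to the quadratic, where closeness means uniform closeness of derivatives. Thus, for each $T\ge3$, an arbitrarily small convex change of the HK cost makes a society of identical agents oscillate with period $T$.

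We also identify two features that a cost must have to prevent convergence. It must have a corner, meaning a positive slope at distance zero, although this slope can be arbitrarily small (Proposition~\ref{prop:freeze}). Its curvature must also vary by more than a factor of three (Theorem~\ref{thm:energy}). Finally, we consider an external force that raises the inertial costs of some agents until they are stubborn. The corner is then unnecessary, and cycles of every length $T\ge3$ occur for a generic corner-free cost (Corollary~\ref{cor:generic}).

\subsection{Related Work}

The scalar HK model stops within $O(n^3)$ steps~\cite{BBCN,MT}, and a recent preprint gives a cubic lower bound~\cite{cubic}. Chazelle and Wang~\cite{CW} proved that convergence survives the addition of stubborn agents. Hegselmann and Krause~\cite{HK05} considered means other than the arithmetic one, and Moreau~\cite{Moreau} studied nonlinear rules that move each agent strictly inside the convex hull of its neighbors. A corner in the cost violates that condition. Amir, Nazarov and Peres~\cite{ANP} determined convergence rates for asynchronous minimization of power costs on a fixed graph.

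For identical agents, the closest work is that of Hoefer, Koglin, Lindner and Schramek~\cite{ordinal}. They study rules that select an order statistic of the neighboring opinions, such as the median. In their class every order-preserving synchronous rule converges, while some other rules do not. Our result shows that order preservation does not suffice among cost-minimizing rules.

With unequal confidence bounds, averaging itself can fail to converge. Etesami and Touri found scalar orbits of periods ten and three and excluded period two~\cite{ET,ET3}. Hegarty, Ognissanti and Wedin~\cite{HOW} gave a counterexample for the bounded influence model. Proskurnikov and Zabarianska~\cite{PZ} obtained all periods in dimension at least three with non-Euclidean norms. Chazelle~\cite{Chazelle} showed that general influence systems with one-way communication can compute. All of these examples use one-way influence. Like~\cite{ET,PZ} we use stationary anchors, but in our main theorem they obey the same rule as everyone else and every neighbor relation is mutual.

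On a fixed graph, synchronous threshold dynamics with symmetric weights have only periods one and two, by the theorem of Goles and Olivos~\cite{GO}. In our setting the graph depends on the opinions, and two is the only period that is missing.

\section{HK dynamics with a common cost}

\paragraph*{Notation.} The agents are indexed by $[n]=\{1,\ldots,n\}$ and their opinions form a vector $\mbf{x}\in\mathbb{R}^n$. We write $\one[\cdot]$ for the indicator of a condition, and $\one_{\mc U}$ and $\one_s$ for the indicator functions of a set and of a point. The confidence bound is scaled to $1$.

A \textit{cost} is a function $h\in C^1[0,2]$ with $h(0)=0$ whose derivative $\varphi=h'$ is nonnegative and strictly increasing. The distance between two costs is the supremum distance between their derivatives. We call $\beta=\varphi(0)$ the \textit{corner} of $h$, and $h$ is \textit{corner-free} if $\beta=0$. The dynamics are $\mbf{x}(t+1)=\Phi(\mbf{x}(t))$, where
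\begin{align}
\mc N_i=\{j:|x_j-x_i|\le1\},\qquad
\Phi(\mbf{x})_i=\argmin_y\sum_{j\in\mc N_i}h(|y-x_j|). \label{eq:rule}
\end{align}
This is the rule of~\cite{CSV} with $g_i=h_i=h$. The minimizer is unique and lies between the extreme opinions of $\mc N_i$, so distances above $2$ play no role. Agents with the same neighbors move to the same point.

We extend $\varphi$ by $\varphi(-r)=-\varphi(r)$ for $r>0$, keeping $\varphi(0)=\beta$. If $\mbf y=\Phi(\mbf x)$, optimality provides numbers $\xi_{ij}$ with
\begin{align}
\sum_{j\in\mc N_i}\xi_{ij}=0,\qquad
\xi_{ij}=\varphi(y_i-x_j)\ \text{ if } y_i\ne x_j,\qquad
|\xi_{ij}|\le\beta\ \text{ if } y_i=x_j. \label{eq:opt}
\end{align}
The \textit{pull} on agent $i$ at a point $y$ is $\sum_{j\in\mc N_i}\varphi(x_j-y)$. Its negative is a subgradient of the objective in~\eqref{eq:rule}. Hence a negative pull at $y$ implies $\Phi(\mbf x)_i\le y$, and a positive pull implies $\Phi(\mbf x)_i\ge y$.

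\begin{lemma}\label{lem:order}
If $x_i\le x_k$, then $\Phi(\mbf x)_i\le\Phi(\mbf x)_k$.
\end{lemma}

\begin{proof}
Let $C_i,C_k$ be the two objectives, and suppose that their minimizers satisfy $y_i>y_k$. An agent of $\mc N_i\setminus\mc N_k$ lies to the left of all of $\mc N_k$, so it is closer to $y_k$ than to $y_i$. An agent of $\mc N_k\setminus\mc N_i$ lies to the right of all of $\mc N_i$, so it is closer to $y_i$. Therefore $C_k(y_i)-C_k(y_k)\le C_i(y_i)-C_i(y_k)<0$, which contradicts the choice of $y_k$.
\end{proof}

In the rest of this section we assume $x_1\le\cdots\le x_n$.

\subsection{Corner-free costs and their convergence}

Without a corner, the standard argument that follows the leftmost agent~\cite{BBCN,MT,CSV} applies with little change.

\begin{proposition}\label{prop:freeze}
Let $h$ be corner-free and put $\Gamma(\delta)=\varphi^{-1}(\varphi(\delta/2)/n)$. Then the dynamics stop within $2n+2n/\Gamma(\Gamma(1))$ steps. For $h(r)=r^p$ with $p>1$ this is $O(n^{(p+1)/(p-1)})$.
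\end{proposition}

\begin{proof}
Suppose that all neighbors of an agent are at or above $m$, and that one is at or above $m+\delta$, where $0<\delta\le1$. If the agent moves to $m+v$ with $v<\delta/2$, then~\eqref{eq:opt} gives $\varphi(\delta/2)\le n\varphi(v)$. So in every case $v\ge\Gamma(\delta)$.

Each connected component of the neighbor graph stays in its convex hull, so components never join. The sum of their lengths is at most $n$ and never increases. Take a component of positive length with least opinion $m$. Let $\mc G$ be the set of agents with the same neighbors as its leftmost agent. Every other agent of the component sees an opinion above $m+1$. After one step $\mc G$ holds a single opinion, and the others are at or above $m+\Gamma(1)$.

If $\mc G$ now has no other neighbor, it never moves again. This can happen at most $n$ times. Otherwise one more step takes $\mc G$ to at least $m+\Gamma(\Gamma(1))$, and by Lemma~\ref{lem:order} the sum of the lengths has dropped by at least $\Gamma(\Gamma(1))$. Counting the two cases gives the bound. For $h(r)=r^p$ we have $\Gamma(\Gamma(1))=n^{-2/(p-1)}/4$.
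\end{proof}

\subsection{An energy perspective}

With a corner, a large cluster can remain at rest while its neighbors move, so the leftmost agent no longer controls the dynamics. We use instead
\[
E(\mbf x)=\sum_{i<j}h(\min\{|x_i-x_j|,1\}).
\]
This energy is known for the quadratic cost~\cite{RMF}, and it is used for the asynchronous median rule in~\cite{ordinal}. The difficulty here is that the agents move simultaneously and can overshoot.

\begin{theorem}\label{thm:energy}
Suppose that for some $c>0$ all difference quotients of $\varphi$ on $[0,2]$ lie in $[c,3c]$. Then every trajectory converges. If $\beta>0$, the total distance traveled by the agents is at most $\binom n2h(1)/\beta$.
\end{theorem}

The proof rests on an inequality that holds for every cost.

\begin{lemma}\label{lem:work}
Let $\mbf y=\Phi(\mbf x)$ and $\mbf u=\mbf y-\mbf x$. For neighbors $i<j$ put $W_{ij}=u_j\varphi(y_j-x_i)-u_i\varphi(x_j-y_i)$. Then
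\[
\sum_{i<j,\ j\in\mc N_i}W_{ij}+\sum_i|u_i|\varphi(|u_i|)\le0.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:opt}, $\sum_i\sum_{j\in\mc N_i}u_i\xi_{ij}=0$, and $u_i\xi_{ii}=|u_i|\varphi(|u_i|)$. For $i<j$ we have $u_j\xi_{ji}\ge u_j\varphi(y_j-x_i)$. Indeed, equality holds unless $y_j=x_i$, and in that case $u_j\le0$ and $\xi_{ji}\le\beta$. In the same way $u_i\xi_{ij}\ge-u_i\varphi(x_j-y_i)$.
\end{proof}

For a given pair $i<j$ we write $d=x_j-x_i$, $a=-u_i$ and $b=u_j$. The new distance is $d+a+b\ge0$, and
\begin{align}
W_{ij}=a\varphi(d+a)+b\varphi(d+b). \label{eq:W}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
By Proposition~\ref{prop:freeze} we may assume $\beta>0$, and by scaling $h$ we may assume $c=1$. Continue $\varphi$ beyond $2$ with slope $1$. Let $q$ be the odd function equal to $\varphi-\beta$ on $[0,\infty)$. Its difference quotients lie in $[1,3]$.

Since $d+a<0$ implies $a<0$, we have $a\varphi(d+a)\ge\beta a+aq(d+a)$, and likewise for $b$. The energy of a pair of neighbors therefore changes by at most
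\[
h(d+a+b)-h(d)\le W_{ij}-R_{ij},\qquad
R_{ij}=aq(d+a)+bq(d+b)-\int_d^{d+a+b}q .
\]
The energy of any other pair cannot increase.

Put $\tilde q(r)=q(d+r)$ and $\mu_{ij}=\min\{u_i^2,u_j^2\}$. If $u_iu_j\ge0$, then $ab\le0$ and
\[
R_{ij}=\int_0^a(\tilde q(a)-\tilde q(r))\,dr+\int_0^b(\tilde q(b)-\tilde q(r))\,dr+\int_0^b(\tilde q(r)-\tilde q(r+a))\,dr .
\]
This is at least $a^2/2+b^2/2+|ab|\ge2\mu_{ij}$. If $u_iu_j<0$, assume by symmetry that $|a|\le|b|$ and write
\[
R_{ij}=\int_0^a(\tilde q(a)-\tilde q(r))\,dr+\int_a^b(\tilde q(b)-\tilde q(r))\,dr-\int_b^{a+b}(\tilde q(r)-\tilde q(b))\,dr .
\]
This is at least $a^2/2-3a^2/2=-\mu_{ij}$.

Let $e(\mc P,\mc Q)$ count the ordered pairs $(i,j)\in\mc P\times\mc Q$ with $|x_i-x_j|\le1$. With $\mc P_\tau=\{i:u_i>\sqrt\tau\}$ and $\mc Q_\tau=\{i:u_i<-\sqrt\tau\}$, the two bounds give
\begin{align}
\sum_{i<j,\ j\in\mc N_i}R_{ij}+\sum_iu_i^2\ge\int_0^\infty\bigl(e(\mc P_\tau,\mc P_\tau)+e(\mc Q_\tau,\mc Q_\tau)-e(\mc P_\tau,\mc Q_\tau)\bigr)\,d\tau. \label{eq:levels}
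\end{align}
Siegmund-Schultze and von Weizs\"acker~\cite{SW} proved that $\Pr(|X+Y|\le1)\le2\Pr(|X-Y|\le1)$ for independent, identically distributed real random variables $X,Y$. Apply this to the uniform distribution on the multiset of points $L+x_i$ for $i\in\mc P_\tau$ and $-L-x_j$ for $j\in\mc Q_\tau$, with $L$ large. It shows that the integrand in~\eqref{eq:levels} is nonnegative.

Since $\varphi(r)\ge\beta+r$ for $r\ge0$, Lemma~\ref{lem:work} now yields $E(\mbf y)-E(\mbf x)\le-\beta\sum_i|u_i|$. The theorem follows from $0\le E\le\binom n2h(1)$.
\end{proof}

The same lemma gives an obstruction that needs no assumption on the curvature.

\begin{proposition}\label{prop:two}
No cost has an orbit of minimal period two.
\end{proposition}

\begin{proof}
Suppose that $\Phi(\mbf x)=\mbf y$ and $\Phi(\mbf y)=\mbf x$, and add the inequalities of Lemma~\ref{lem:work} for the two steps. A pair that is adjacent in both configurations contributes
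\[
(u_i+u_j)\bigl(\varphi(y_j-x_i)-\varphi(x_j-y_i)\bigr).
\]
This is nonnegative because $(y_j-x_i)-(x_j-y_i)=u_i+u_j$. A pair that is adjacent only in $\mbf x$ has $a+b>0$, so by~\eqref{eq:W} it contributes at least $(a+b)\varphi(d)\ge0$. The same holds for a pair adjacent only in $\mbf y$. Hence $\sum_i|u_i|\varphi(|u_i|)\le0$, and $\mbf y=\mbf x$.
\end{proof}

\section{Prescribing the dynamics}

How much freedom does Proposition~\ref{prop:two} leave? Let $F:\mc S\to\mc S$ be a map of a nonempty finite set. A \textit{box} is a product of compact intervals of positive length. We say that a cost \textit{realizes} $F$ if, for some $n$, there are disjoint boxes $\mc B_s\subset\mathbb R^n$ such that the neighbor sets are constant on each box and
\[
\Phi(\mc B_s)\subseteq\mc B_{F(s)}\qquad\text{for all }s\in\mc S.
\]

\begin{theorem}\label{thm:main}
If $F$ has a cycle of length two, then no cost realizes $F$. Otherwise, for every corner-free cost $h_0$ and every $\epsilon>0$, there is a nonempty open set of costs within $\epsilon$ of $h_0$ that all realize $F$, with the same $n$ and the same boxes. For each of these costs, if the $F$-orbit of $s$ ends in a cycle of length $T$, then every trajectory starting in $\mc B_s$ converges to a periodic orbit of minimal period $T$.
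\end{theorem}

Polynomials are dense among costs: approximate $\varphi$ by a Bernstein polynomial, which is non-decreasing, and add a small increasing linear term. So for each $T\ge3$ there are polynomial costs, arbitrarily close to $r^2$, for which an open set of initial opinions leads to oscillation with period $T$. No distance in our boxes equals $1$, so the construction also applies when neighbors are defined by a strict inequality.

The proof has two parts. We first solve the problem in an idealized network, where each pair may have its own law of attraction. We then place the network on the line so that different pairs use different parts of a single function $\varphi$.

\subsection{Balancing a network}

A \textit{network} is a finite set of \textit{units}. Unit $i$ has a \textit{profile} $z_i:\mc S\to\{-17,\ldots,17\}$, which gives its position in each state. Different units may have the same profile. Some units are \textit{matched} in disjoint pairs $\{i,i^*\}$, with $z_i(s)\ne z_{i^*}(s)$ for every $s$. The others are \textit{relays}. We put $\sigma_i(s)=\one[z_i(s)>z_{i^*}(s)]$ for a matched unit and $\sigma_i=0$ for a relay. A pair of distinct units is \textit{admissible} if it contains a relay. On the line, matched units will be about one confidence bound apart, and $\sigma_i$ will record whether they are neighbors.

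The network is \textit{balanced} if there are
\begin{enumerate}
\item[(i)] bounded, continuous, non-decreasing functions $\ell_{ij}$ with $\ell_{ji}(r)=-\ell_{ij}(-r)$, which vanish unless $\{i,j\}$ is admissible,
\item[(ii)] numbers $\kappa_i$, with $\kappa_i=\kappa_{i^*}\ge1$ for matched units and $\kappa_i=0$ for relays, and
\item[(iii)] continuous functions $w_i$ with $w_i(y)-y$ non-decreasing,
\end{enumerate}
such that for every unit $i$ and state $s$,
\begin{align}
\sum_j\ell_{ij}\bigl(z_j(s)-z_i(Fs)\bigr)+\kappa_i\sigma_i(s)=w_i\bigl(z_i(Fs)\bigr). \label{eq:balance}
\end{align}
In words, the forces created by state $s$ cancel at the position that unit $i$ should take in state $Fs$.

\begin{lemma}\label{lem:network}
If $F$ has no cycle of length two, then there is a balanced network containing, for each $s\in\mc S$, a unit with profile $17\cdot\one_s$.
\end{lemma}

\begin{proof}
\textit{The units.} Write $\mc U_s=F^{-1}(s)$. We name units by their profiles. For each $s$ take four relays,
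\[
12\cdot\one_s,\qquad-12\cdot\one_s,\qquad17\cdot\one_s,\qquad P_s=16\cdot\one_{\mc U_s}.
\]

For each $s$ take also a matched pair $A_s,B_s$ with $A_s=13\cdot\one_s$. If $Fs\ne s$, let $B_s$ equal $-1$ on $\mc U_s$, $14$ at $s$, and $15$ elsewhere. If $Fs=s$, let $B_s$ equal $-2$ at $s$, $-1$ on the rest of $\mc U_s$, and $1$ elsewhere. In both cases $\{A_s>B_s\}=\mc U_s$.

Finally, for each $(s,v)\in\mc S^2$ take a matched pair $D_{s,v},Q_{s,v}$. Let $\mc V=\mc U_s$ if $Fv\ne s$ and $\mc V=\emptyset$ if $Fv=s$, so that $v\notin\mc V$. Put
\[
D_{s,v}=9(\one_{\mc V}-\one_v).
\]
If $Fv\notin\mc V$, let $Q_{s,v}$ equal $-1$ on $F^{-1}\mc V$ and $10$ elsewhere. Then $\{D_{s,v}>Q_{s,v}\}=F^{-1}\mc V$. If $Fv\in\mc V$, then $Fv\ne s=F^2v$. As $F$ has no two-cycle, this forces $v\ne s$, so $\mc U_v$ is disjoint from $\mc V$. In this case let $Q_{s,v}$ equal $1$ on $\mc U_v$ and $-10$ elsewhere. Then $\{D_{s,v}>Q_{s,v}\}=\mc S\setminus\mc U_v$. In both cases
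\begin{align}
F^{-1}\mc V\subseteq\{D_{s,v}>Q_{s,v}\}\subseteq\mc S\setminus\mc U_v. \label{eq:sandwich}
\end{align}

\textit{A dual problem.} Consider vectors with one entry for each unit and each state $s$. Let $\mc K$ be the convex cone generated by the following vectors, where unspecified entries are zero and $c\in\mathbb Z+\frac12$ satisfies $|c|<40$:
\begin{itemize}
\item the constant $1$, or the constant $-1$, on a unit $i$;
\item $-\one[z_i(Fs)>c]$ on a unit $i$;
\item $\one[z_j(s)-z_i(Fs)>c]$ on $i$ and $-\one[z_j(Fs)-z_i(s)>c]$ on $j$, for an ordered admissible pair $(i,j)$;
\item $\sigma_i(s)$ on $i$ and $\sigma_{i^*}(s)$ on $i^*$, for a matched pair.
\end{itemize}
It suffices to show that $\mc K$ contains the vector with entries $z_i(Fs)-\sigma_i(s)$. Indeed, represent that vector by generators, and replace each step function by its linear interpolation between integers. The first two kinds of generators then give $y-w_i(y)$, the third gives the $\ell_{ij}$, and the fourth gives $\kappa_i-1$. The representation becomes~\eqref{eq:balance}.

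We prove that $\mc K$ is the whole space. By Farkas' lemma, we must show that a vector $\lambda$ having nonpositive inner product with every generator is zero. Regard each $\lambda_i$ as a signed measure on $\mc S$. The four kinds of generators give
\begin{align}
\lambda_i(\mc S)&=0, \label{eq:d1}\\
\lambda_i\{z_i\circ F>c\}&\ge0, \label{eq:d2}\\
\lambda_i\{z_j-z_i\circ F>c\}&\le\lambda_j\{z_j\circ F-z_i>c\}, \label{eq:d3}\\
\lambda_i\{z_i>z_{i^*}\}&\le\lambda_{i^*}\{z_i>z_{i^*}\}, \label{eq:d4}
\end{align}
where the last line also uses~\eqref{eq:d1}. Call $i$ \textit{null} if $\lambda_i=0$. By~\eqref{eq:d1} this holds as soon as $\lambda_i\le0$ everywhere or $\lambda_i\ge0$ everywhere. The \textit{spread} of $i$ is $\max z_i-\min z_i$. For an admissible pair, \eqref{eq:d3} has two consequences.
\begin{enumerate}
\item[(a)] If $z_j=b\cdot\one_s$ and $b$ exceeds the spread of $i$, then $\lambda_i(s)\le\lambda_j(\mc U_s)$. To see this take $c=\frac12-\min z_i$.
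\item[(b)] If $j$ is null and $z_j-z_i\circ F$ has a strict maximum at $s$, then $\lambda_i(s)\le0$. If it has a strict minimum at $s$, then $\lambda_i(s)\ge0$. Here we choose $c$ so that the left set in~\eqref{eq:d3} is $\{s\}$ or its complement.
\end{enumerate}

\textit{The starting inequality.} We claim that $\lambda_{A_s}(\mc U_s)\le0$ for every $s$. By~\eqref{eq:d4} it is enough to show $\lambda_{B_s}(\mc U_s)\le0$. If $Fs=s$, this follows from~\eqref{eq:d1} and from~\eqref{eq:d2} with $c=-3/2$. If $Fs\ne s$, apply~\eqref{eq:d3} with $i=B_s$, $j=P_s$ and $c=3/2$. The left set is $\mc U_s$. A state $v$ in the right set would satisfy $Fv\in\mc U_s$ and $v\in\mc U_s\cup\{s\}$. For $v\in\mc U_s$ this makes $s$ a fixed point, and for $v=s$ it gives a two-cycle. So the right set is empty, and the claim follows.

\textit{All units are null.} By (a) with $j=A_s$, the relays $\pm12\cdot\one_v$ are null. The units $Q_{s,v}$ have spread at most $11$, so a second use of (a) shows that they are null.

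Now let $D=D_{s,v}$ and $r\in\mc S$. If $Fr\notin\mc V$, then $12\cdot\one_r-D\circ F$ is at least $12$ at $r$ and at most $9$ elsewhere, so $\lambda_D(r)\le0$ by (b). If $Fr\ne v$, the relay $-12\cdot\one_r$ gives $\lambda_D(r)\ge0$ in the same way. By~\eqref{eq:sandwich}, $\lambda_D$ is thus nonnegative on $\{D>Q_{s,v}\}$ and nonpositive off this set. By~\eqref{eq:d4} its total on this set is at most zero. Hence $D$ is null.

Next, $D_{s,v}-17\cdot\one_{\mc U_s}$ has a strict minimum at $v$. If $Fv\ne s$, it equals $-9$ at $v$ and is at least $-8$ elsewhere. If $Fv=s$, it equals $-26$ at $v$ and is at least $-17$ elsewhere. Applying (b) for every $v$ shows that the relay $17\cdot\one_s$ is null. All remaining units have spread at most $16$, so they are null by (a).
\end{proof}

\subsection{Placing the network on the line}

Each unit will be a group of agents, and five large clusters will supply the forces $w_i$. Convexity requires these forces to be ordered from left to right. Additional groups, called separators, make such an ordering possible.

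\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a cost realizes $F$ and that $s$ lies on a two-cycle. The map $\Phi$ is continuous on each box, because the neighbor sets are constant there. By Brouwer's theorem $\Phi^2$ has a fixed point in $\mc B_s$. Its image under $\Phi$ lies in a different box, contrary to Proposition~\ref{prop:two}.

Now assume that $F$ has no two-cycle, and let $\varphi_0=h_0'$. For $d\in\{0.2,0.3,\ldots,1\}$ choose positive rationals $\omega_d$, strictly increasing in $d$, with $|\omega_d-\varphi_0(d)|<\epsilon/2$. Write $\omega=\omega_1$. The other parameters will be chosen in the order $\theta,K,H,\beta,(M_k),\zeta,\eta$.

\medskip\noindent\textit{Step 1: the layout.} Take two copies of the network of Lemma~\ref{lem:network} and call them layers $1$ and $2$. Keep the functions $\ell_{ij}$ within each copy, but match each matched unit with the copy of its partner in the other layer. Equation~\eqref{eq:balance} still holds. Let $N$ be the total number of units.

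Number the matched pairs and the relays in one list, and give the units of the $r$th item the \textit{address} $p_i=100\cdot2^r$. A positive difference of two such addresses determines both of them. Consequently, if two pairs of units, each within a layer, have the same positive address difference, then neither pair contains a relay.

For each unit $i$ in layer $1$ put a \textit{separator} with address $p_i+50$ in a new layer $0$. Do the same for layer $2$, using a new layer $3$. Separators have $z_i=\sigma_i=0$. Units and separators are both called \textit{groups}, and group $i$ consists of $m_i$ agents, with $m_i=m_{i^*}$. Let $Y$ be the largest address plus $100$.

In the box $\mc B_s$, each agent of a group $i$ in layer $k$ has an opinion
\[
k+\zeta y,\qquad|y-p_i-z_i(s)|\le\tfrac14 .
\]
We call $y$ its \textit{coordinate}. In addition, for $k=0,\ldots,4$, \textit{anchor} $k$ consists of $M_k$ agents within $\eta$ of the point $1.1k-0.9$. The boxes are disjoint because of the profiles $17\cdot\one_s$. The point $k$ is at distance $d_k=0.9-0.1k$ from the center of anchor $k$, on its left, and at distance $d_k'=0.2+0.1k$ from the center of anchor $k+1$, on its right. These eight distances, for $k=0,\ldots,3$, are distinct.

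When $\zeta Y$ and $\eta$ are small, different anchors do not see each other. An agent of layer $k$ with coordinate $y$ sees exactly
\begin{itemize}
\item its own layer and the anchors $k$ and $k+1$,
\item the agents of layer $k+1$ with coordinate at most $y$, and
\item the agents of layer $k-1$ with coordinate at least $y$.
\end{itemize}
For groups in adjacent layers, the values $p_i+z_i(s)$ differ by at least $1$. So the neighbor sets are constant on $\mc B_s$, and they agree within each group and each anchor.

For a group $i$ in layer $k$, the number of neighbors in layer $k+1$ minus the number in layer $k-1$ is $\nu_i+m_i\sigma_i(s)$, where
\[
\nu_i=\sum_{j\text{ in layer }k+1,\ p_j<p_i}m_j\ -\sum_{j\text{ in layer }k-1,\ p_j\ge p_i}m_j .
\]
Give every separator size $K$. If $i,i'$ are in the same layer and $p_i<p_{i'}$, then
\begin{align}
\nu_{i'}-\nu_i\ge K\ \text{ for units},\qquad\nu_{i'}-\nu_i\ge1\ \text{ for separators}. \label{eq:nu}
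\end{align}
The first bound comes from the separator at $p_i+50$, and the second from the unit at $p_{i'}-50$.

\medskip\noindent\textit{Step 2: sizes and forces.} Give each matched unit size $m_i=\lceil\sqrt{\theta\kappa_i/\omega}\,\rceil$, with $\theta$ so large that
\begin{align}
|\omega m_i^2-\theta\kappa_i|\le\theta/8. \label{eq:round}
\end{align}
Give every relay size $H$, where $H$ will exceed the sizes of all matched units and separators.

By the property of address differences, there is an odd, continuous, non-decreasing function $\psi$ such that for any units $i,j$ in the same layer
\begin{align}
\psi(p_j-p_i+r)=b_{ij}+\frac{\theta\,\ell_{ij}(r)}{m_im_j},\qquad|r|\le40, \label{eq:psi}
\end{align}
with constants $b_{ij}=-b_{ji}$. To construct it, start with $\psi=0$ on $[0,40]$, follow the prescribed increments on each window with $p_j>p_i$, and keep $\psi$ constant elsewhere. The identity $\ell_{ji}(r)=-\ell_{ij}(-r)$ gives~\eqref{eq:psi} for the odd extension. Every admissible pair has $m_im_j\ge H$. Hence
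\[
\sup|\psi|\le C/H,\qquad|b_{ij}|\le C/H,
\]
where $C$ does not depend on $K$ or $H$.

For each layer $k$ we want a bounded, continuous, non-decreasing function $\chi_k$ such that, for its groups $i$,
\begin{align}
\chi_k(p_i+y)&=\omega\nu_i+\sum_{j\text{ in layer }k}m_jb_{ij}+\frac{\theta w_i(y)}{m_i}, &&|y|\le20\quad(k=1,2), \label{eq:chi}\\
\chi_k(p_i+y)&=\omega(\nu_i+y), &&|y|\le\tfrac14\quad(k=0,3). \nonumber
\end{align}
Each prescription is increasing on its own interval. For separators, \eqref{eq:nu} shows that the prescriptions are also in increasing order. For units, the last two terms of~\eqref{eq:chi} have absolute sum at most $NC+\theta\max_{i,|y|\le20}|w_i(y)|$, which does not depend on $K$ or $H$. Choose $K$ so that $\omega K$ exceeds twice this number. Then~\eqref{eq:nu} puts these prescriptions in increasing order too, and $\chi_k$ exists. Next choose $H$ so large that
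\[
NKC/H\le\omega/8,\qquad C/H<\min\{\epsilon/2,\omega_{0.2}\}.
\]

For a configuration in $\mc B_s$ and a group $i$ in layer $k$, define
\[
G_i(y)=\sum_{\alpha}\psi(y_\alpha-y)+\omega\bigl(\nu_i+m_i\sigma_i(s)\bigr)-\chi_k(y),
\]
where $\alpha$ runs over the agents of layer $k$ and $y_\alpha$ is the coordinate of $\alpha$. The endpoints of the next interval of group $i$ are $y^\pm=p_i+z_i(Fs)\pm\frac14$. If $i$ is a unit, the monotonicity of $\psi$ together with~\eqref{eq:psi} and~\eqref{eq:chi} gives
\[
m_iG_i(y^+)\le\theta\sum_j\ell_{ij}\bigl(z_j(s)-z_i(Fs)\bigr)+\omega m_i^2\sigma_i(s)-\theta w_i\bigl(z_i(Fs)+\tfrac14\bigr)\le\frac\theta8-\frac\theta4 .
\]
The last inequality uses~\eqref{eq:balance}, \eqref{eq:round} and property (iii). If $i$ is a separator, then $G_i(y^+)\le NKC/H-\omega/4\le-\omega/8$. The estimates at $y^-$ are symmetric. So there is $\mu>0$ such that, on all the boxes and for all groups,
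\begin{align}
G_i(y^+)\le-\mu,\qquad G_i(y^-)\ge\mu. \label{eq:trap}
\end{align}

\medskip\noindent\textit{Step 3: the cost.} Let $n_0$ be the number of agents in the four layers. Choose $\beta>0$ with $n_0\beta<\mu/2$ and $\beta+C/H<\min\{\epsilon/2,\omega_{0.2}\}$. Since the $\omega_d$ are rational, there are positive integers $M_0,\ldots,M_4$ with
\[
M_k\,\omega_{d_k}=M_{k+1}\,\omega_{d_k'},\qquad k=0,\ldots,3.
\]
Multiply them by a common factor so large that $M_k\beta>n_0(\varphi_0(2)+\epsilon)$ for all $k$, and so that each $\sup|\chi_k|/M_k$ is less than $\epsilon/4$ and less than half of every gap between the $\omega_d$. Prescribe
\begin{align*}
\varphi(\zeta y)&=\beta+\psi(y) &&(0\le y\le Y),\\
\varphi(d_k+\zeta y)&=\omega_{d_k}+\chi_k(y)/M_k &&(|y|\le Y),\\
\varphi(d_k'+\zeta y)&=\omega_{d_k'} &&(|y|\le Y),\\
\varphi(1+\zeta y)&=\omega &&(|y|\le Y).
\end{align*}
For small $\zeta$ these intervals are disjoint, and on their union $\varphi$ is non-decreasing with $|\varphi-\varphi_0|<\epsilon$. On each gap, interpolate $\varphi$ as an affine function of $\varphi_0$. Beyond the last interval, keep $\varphi-\varphi_0$ constant. The result is continuous and non-decreasing on $[0,2]$, and still satisfies $|\varphi-\varphi_0|<\epsilon$.

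Suppose first that the anchors are exactly at their centers. Consider the pull on an agent of group $i$ at the point $k+\zeta y$, where $y=y^\pm$. The two anchors contribute
\[
M_{k+1}\omega_{d_k'}-M_k\omega_{d_k}-\chi_k(y)=-\chi_k(y).
\]
The adjacent layers contribute $\omega(\nu_i+m_i\sigma_i(s))$, and an agent $\alpha$ of the same layer contributes $\psi(y_\alpha-y)\pm\beta$. So the pull is within $\mu/2$ of $G_i(y)$. By~\eqref{eq:trap} it is at most $-\mu/2$ at $y^+$ and at least $\mu/2$ at $y^-$.

All sizes are now fixed. For small enough $\eta>0$ these pulls keep their signs when the anchor agents are displaced by at most $\eta$ and $\varphi$ is replaced by any $\tilde\varphi$ with $\sup|\tilde\varphi-\varphi|<\eta$. We also take $\eta$ small enough that each such $\tilde\varphi$ satisfies $\sup|\tilde\varphi-\varphi_0|<\epsilon$ and $M_k\tilde\varphi(0)>n_0\tilde\varphi(2)$. The costs with such derivatives form an open set. It is nonempty, since we can add a small increasing linear function to $\varphi$.

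Fix a cost in this set. The signs of the pulls show that each agent of a layer moves into its interval of $\mc B_{F(s)}$. For an agent of anchor $k$, the pull just to the right of all opinions in that anchor is at most $-M_k\tilde\varphi(0)+n_0\tilde\varphi(2)<0$. Just to their left it is positive. So the anchor stays in the convex hull of its own opinions. This proves $\Phi(\mc B_s)\subseteq\mc B_{F(s)}$.

\medskip\noindent\textit{Step 4: the limit.} After one step every group and every anchor holds a single opinion, and the anchors never move again. Consider two configurations $\mbf x,\mbf x'$ of this kind, in the same box and with the same anchor positions. Let their images be $\mbf y,\mbf y'$, and suppose $\Delta=\|\mbf x-\mbf x'\|_\infty>0$.

Assume that $y_i-y_i'\ge\Delta$ for some agent $i$, which must then lie in a layer. We have $y_i-x_j\ge y_i'-x_j'$ for every neighbor $j$, with strict inequality when $j$ is in an anchor. The sums in~\eqref{eq:opt} vanish in both configurations. By strict convexity, this is possible only if $y_i-x_j=y_i'-x_j'=0$ for some $j$. Different groups and anchors occupy disjoint ranges of opinions over all states, so $j$ belongs to the group of $i$. Thus $y_i=x_i$ and $y_i'=x_i'$. It follows that $\|\mbf y-\mbf y'\|_\infty\le\Delta$, and that an agent with $|y_i-y_i'|=\Delta$ has moved in neither configuration.

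We may assume that $s$ lies on a cycle of length $T$ and that the first step has been made. Then $\|\mbf x(t+T)-\mbf x(t)\|_\infty$ is non-increasing. Let $\Delta$ be its limit, and let $\bar{\mbf x}(0)$ be a limit point of $\mbf x(0),\mbf x(T),\mbf x(2T),\ldots$. By continuity, its trajectory satisfies $\|\bar{\mbf x}(t+T)-\bar{\mbf x}(t)\|_\infty=\Delta$ for every $t$.

Suppose $\Delta>0$, and take an agent $i$ attaining this norm at $t=T$. Going backward one step at a time, we see that $i$ attains the norm at all earlier times and does not move between times $0$ and $T$. Then $\Delta=|\bar x_i(T)-\bar x_i(0)|=0$, a contradiction. So $\bar{\mbf x}$ has period $T$, and this period is minimal because the boxes are disjoint. Finally, $\|\mbf x(t)-\bar{\mbf x}(t)\|_\infty$ is non-increasing and tends to zero along a subsequence, so it tends to zero.
\end{proof}

\subsection{Changing inertial costs}

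In~\cite{CSV} an external force pays agents to change their inertial costs. Suppose that it may give selected agents the inertial cost $g(r)=Lr$, with $L>n\varphi(2)$. These agents are \textit{stubborn}: they never move. We define realization as before, with $\Phi$ fixing their opinions. For the quadratic cost, no choice of stubborn agents can prevent convergence~\cite{CW}. Among corner-free costs this property is exceptional.

\begin{corollary}\label{cor:generic}
There is a dense $G_\delta$ set of corner-free costs, each of which has the following property. Every finite map without a cycle of length two is realized by some society in which some agents are stubborn and the others follow~\eqref{eq:rule}. In particular, for every $T\ge3$ some such society has an orbit of minimal period $T$.
\end{corollary}

\begin{proof}
In the preceding construction, the positivity of $\beta$ served only to hold the anchors in place. Make the anchors stubborn and take $\beta=0$. Then $\varphi(0)=0$, and the construction, including Step 4, gives a nonempty relatively open set of corner-free costs within $\epsilon$ of any given $h_0$. Thus each $F$ is realized, with the stated periodic orbits, on a dense open set of corner-free costs.

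The derivatives of corner-free costs form a $G_\delta$ subset of the complete space of continuous non-decreasing functions on $[0,2]$ that vanish at $0$. Baire's theorem therefore applies. There are only countably many finite maps up to relabeling, so we may intersect the corresponding open sets.
\end{proof}

\section{Discussion}

We have determined which finite maps can be realized by identical scalar agents who share a strictly convex $C^1$ cost. The only obstruction is a cycle of length two. Every other finite map appears arbitrarily close to the HK model, and close to every other corner-free model. Symmetry, order preservation and convexity therefore do not by themselves force convergence. Either of two further conditions does: the absence of a corner, or curvature that varies by a factor of at most three.

The construction obtains its forces by duality and uses several widely separated scales. We have not estimated the number of agents, and a small explicit example would be of interest. We also do not claim that the factor three is optimal. Theorem~\ref{thm:energy} fails for some finite factor, because polynomial costs with positive second derivative on $[0,2]$ are dense. Finally, our costs depend on the map unless stubborn agents are allowed. We do not know whether one cost can give identical agents all periods $T\ge3$, or whether a trajectory can fail to be asymptotically periodic.

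\end{document}
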